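# Local Uniformity from a Single Inequality: A Short Proof of the Theorem behind IDEA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many estimators of intrinsic dimension treat the neighbors of a point as if they were uniformly spread in a ball. Rozza, Lombardi, Rosa, Casiraghi, and Campadelli justify this for their estimator IDEA by a theorem: a smooth positive density, restricted to a shrinking ball and rescaled, converges uniformly to the uniform density. We prove this theorem by writing one inequality in two variables and integrating it in each of them. The normalizing constant cancels, so its limit is never needed. Smoothness is weakened to continuity at the center, which is also necessary. We then derive the consistency of the estimator, and show that the almost sure limit stated as a corollary in the original paper requires an additional hypothesis.

**Keywords:** Intrinsic dimension estimation, local uniformity, nearest neighbors.

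## 1 Introduction

Data recorded in $\mathbb{R}^D$ often lie on a manifold of much smaller dimension $d$, called their *intrinsic dimension*. *Global* estimators of $d$, such as principal component analysis, examine the sample as a whole, while *local* estimators read $d$ from the distances between close points.

The local family includes the correlation dimension [10], the maximum likelihood estimator [12], and IDEA [16]. These methods are designed for uniformly distributed neighbors, so one must explain why a non-uniform density does no harm at small scales. Theorem 1 of [16], the main theorem of that paper, gives this explanation. The same statement underlies DANCo [3], where it is attributed to [13]. Consistency results for other local estimators have been obtained from limit theorems for point processes [15,14].

The proof in [16] subtracts the limit from the rescaled density, brings the difference to a common denominator, and controls numerator and denominator separately. A shorter route is to find the limit of the normalizing constant, which is the familiar small-ball formula (see Equation (1) of [8]), and then divide. Both arguments have to follow the normalizing constant as the radius shrinks.

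Here we compare the rescaled density *with itself* at two points, so that this constant cancels. The underlying fact is that a probability density whose values are within a factor $\lambda$ of each other is within a factor $\lambda$ of the uniform one. This fact is not ours. It is standard in work on Hilbert's projective metric [2,5] (see, for instance, the proof of Lemma 4.3 in [4]), and a similar idea underlies Bayesian stable estimation [9]. Our contribution is to observe that it yields the whole theorem.

Section 2 contains the proof and its consequences for the estimator, Section 3 compares it with the other arguments, and Section 4 concludes.

## 2 The Proof

Section 2.1 proves the main theorem and relies on no cited result. Sections 2.2 and 2.3 are supplements concerning the estimator.

### 2.1 Theoretical Results

Let $\mathcal{B}$ be the unit ball of $\mathbb{R}^d$ (open or closed), $V$ its volume, and $\mathbf{B}_d=\chi_{\mathcal{B}}/V$ the uniform probability density function (pdf) on it. Let $f$ be a pdf on $\mathbb{R}^d$ that is continuous at the origin, with $f(\mathbf{0})>0$. Following [16], for $\epsilon>0$ put

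$$f_\epsilon(\mathbf{z})=\frac{f(\epsilon\mathbf{z})\,\chi_{\mathcal{B}}(\mathbf{z})}{\int_{\mathcal{B}}f(\epsilon\mathbf{t})\,d\mathbf{t}}. \tag{1}$$

Since $f$ is integrable and positive near the origin, this defines a pdf.

**Theorem 1.** *For all sufficiently small $\epsilon$, the pdf $f_\epsilon$ has the unit ball as its support. Moreover, $f_\epsilon\to\mathbf{B}_d$ uniformly as $\epsilon\to0^+$, and hence along every sequence $\epsilon_i\to0^+$.*

*Proof.* Fix $\lambda>1$. Since $f(\mathbf{x})/f(\mathbf{y})\to1$ as $\mathbf{x},\mathbf{y}\to\mathbf{0}$, every sufficiently small $\epsilon$ satisfies

$$f_\epsilon(\mathbf{z})\le\lambda f_\epsilon(\mathbf{t})\qquad\text{for all }\mathbf{z},\mathbf{t}\in\mathcal{B}. \tag{2}$$

Integrating over $\mathbf{t}\in\mathcal{B}$ gives $Vf_\epsilon(\mathbf{z})\le\lambda$, and integrating over $\mathbf{z}\in\mathcal{B}$ gives $1\le\lambda Vf_\epsilon(\mathbf{t})$. Thus $\lambda^{-1}\mathbf{B}_d\le f_\epsilon\le\lambda\mathbf{B}_d$, and both claims follow because $\lambda>1$ is arbitrary. $\square$

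If $f$ is positive everywhere, Equation (1) shows that the support is the unit ball for every $\epsilon$. Theorem 1 therefore contains the statement of [16], where $f$ is assumed smooth.

The continuity hypothesis cannot be weakened. Indeed, if $f_\epsilon\to\mathbf{B}_d$ uniformly, then $f(\epsilon\mathbf{z})/f(\mathbf{0})=f_\epsilon(\mathbf{z})/f_\epsilon(\mathbf{0})\to1$ uniformly on $\mathcal{B}$, which is continuity at the origin.

The proof also gives a rate. If $\log f$ is $L$-Lipschitz on $\epsilon\mathcal{B}$, then (2) holds with $\lambda=e^{2L\epsilon}$, so $\|f_\epsilon-\mathbf{B}_d\|_{\sup}\le(e^{2L\epsilon}-1)/V$.

### 2.2 The Base Algorithm

Let $\psi:\mathbb{R}^d\to\mathbb{R}^D$ be a smooth locally isometric embedding, that is, a homeomorphism onto its image whose differential preserves lengths. Let $\mathbf{z}_1,\mathbf{z}_2,\dots$ be independent with continuous pdf $f$, and set $\mathbf{x}_i=\psi(\mathbf{z}_i)$. Denote by $r_{i,1}\le\dots\le r_{i,N-1}$ the Euclidean distances from $\mathbf{x}_i$ to the other points among $\mathbf{x}_1,\dots,\mathbf{x}_N$. For $1\le k\le N-2$, the base algorithm of IDEA computes¹

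$$T_i=\frac1k\sum_{l=1}^k\frac{r_{i,l}}{r_{i,k+1}},\qquad \hat m=\frac1N\sum_{i=1}^NT_i,\qquad \hat d=\frac{\hat m}{1-\hat m}. \tag{3}$$

The target of $T_i$ is $m=\mathbb{E}[u^{1/d}]=d/(d+1)$, where $u$ is uniform on $(0,1)$. We let $k=k_j$ and $N=N_j$ vary so that, as $j\to\infty$,

$$k_j\to\infty,\qquad N_j\to\infty,\qquad k_j/N_j\to0. \tag{4}$$

The next proof uses the quantile representation that is customary for tail estimators [6]; their connection with intrinsic dimension is developed in [1]. It also uses Hoeffding's inequality [11]: the mean $S$ of $k$ independent variables with values in $[0,1]$ satisfies $\mathbb{P}(|S-\mathbb{E}S|\ge\eta)\le2e^{-2k\eta^2}$ for every $\eta>0$.

**Corollary 1.** *Under (4), $T_i\to m$ in probability for each fixed $i$, and $\hat d\to d$ in probability. If also $k_j/\log j\to\infty$, then $T_i\to m$ almost surely (a.s.).*

*Proof.* By symmetry take $i=1$. Condition on $\mathbf{z}_1$, at which $f$ is a.s. positive, and translate so that $\mathbf{z}_1=\mathbf{0}$ and $\psi(\mathbf{0})=\mathbf{0}$. Equation (1) and Theorem 1 give, as $\epsilon\to0^+$,

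$$G(\epsilon):=\mathbb{P}(\|\mathbf{z}_2\|\le\epsilon)=\epsilon^d\frac{f(\mathbf{0})}{f_\epsilon(\mathbf{0})}\sim C\epsilon^d,\qquad C=Vf(\mathbf{0}).$$

Let $F$ be the distribution function of $\|\mathbf{x}_2\|$. By the assumptions on $\psi$, we have $\|\psi(\mathbf{z})\|/\|\mathbf{z}\|\to1$ as $\mathbf{z}\to\mathbf{0}$, and $\psi(\mathbf{z})\to\mathbf{0}$ forces $\mathbf{z}\to\mathbf{0}$. Hence, for each $\lambda>1$, $G(r/\lambda)\le F(r)\le G(\lambda r)$ when $r$ is small. It follows that $F(r)\sim Cr^d$, and so

$$Q(u):=\inf\{r:F(r)\ge u\}\sim(u/C)^{1/d}\qquad(u\to0^+). \tag{5}$$

Without changing the law of the sequence of distances, we may write $\|\mathbf{x}_l\|=Q(u_l)$ with $u_2,u_3,\dots$ independent and uniform on $(0,1)$. Then $r_{1,l}=Q(u_{(l)})$, where $u_{(l)}$ is the $l$-th smallest of $u_2,\dots,u_N$. The fraction of these values below any fixed $\delta\in(0,1)$ tends a.s. to $\delta$, while $k/N\to0$. Thus $u_{(k+1)}\to0$ a.s. Applying (5) simultaneously to $u_{(1)},\dots,u_{(k+1)}$ gives

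$$T_1-S_j\to0\quad\text{a.s.},\qquad\text{where } S_j=\frac1k\sum_{l=1}^k\left(\frac{u_{(l)}}{u_{(k+1)}}\right)^{1/d}. \tag{6}$$

The joint density of the order statistics is constant on its support. Hence, given $u_{(k+1)}$, the $k$ smaller values form an ordered sample of independent uniform points of $(0,u_{(k+1)})$. So $S_j$ has the law of a mean of $k_j$ independent copies of $u^{1/d}$, and

$$\mathbb{P}(|S_j-m|\ge\eta)\le2e^{-2k_j\eta^2}.$$

This bound tends to zero, and it is summable in $j$ when $k_j/\log j\to\infty$. Together with (6) and the Borel–Cantelli lemma, it proves both claims about $T_1$ conditionally on $\mathbf{z}_1$. Averaging over $\mathbf{z}_1$ removes the conditioning.

Finally, the $T_i$ are identically distributed and lie in $[0,1]$, so $\mathbb{E}|\hat m-m|\le\mathbb{E}|T_1-m|\to0$. Therefore $\hat d\to m/(1-m)=d$ in probability. $\square$

¹ The displayed formulas of [16] have $\|\hat{\mathbf{x}}-\mathbf{x}\|$ in the denominator, where $\hat{\mathbf{x}}$ is the $(k+1)$-th neighbor of $\mathbf{x}_i$. We read this as a misprint for the radius $\|\hat{\mathbf{x}}-\mathbf{x}_i\|$, which is the quantity used in the proof given there.

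### 2.3 Almost Sure Convergence

Corollary 1 of [16] asserts that $T_i\to m$ a.s. under (4) alone. In fact some growth condition on $k_j$ is needed, as is known for nearest neighbor regression [7] and for the Hill estimator [6].

**Proposition 1.** *The sequences $N_j=4^{j^2}$ and $k_j=\lceil\sqrt{\log(j+1)}\,\rceil$ satisfy (4), but $\liminf_{j}T_1\le1/4<m$ a.s.*

*Proof.* Condition (4) is clear, and by (6) it suffices to consider $S_j$. For $j\ge2$, define $S_j'$ in the same way as $S_j$, but using only the $u_l$ with $N_{j-1}<l\le N_j$. The two agree unless one of the $k_j+1$ smallest values has index at most $N_{j-1}$. This has probability at most $(k_j+1)N_{j-1}/N_j$, which is summable. Hence a.s. $S_j=S_j'$ for all large $j$.

The $S_j'$ are independent, and each is distributed as a mean of $k_j$ independent copies of $u^{1/d}$. Thus $\mathbb{P}(S_j'\le1/4)\ge4^{-dk_j}\ge1/j$ for large $j$. By the second Borel–Cantelli lemma, a.s. $S_j'\le1/4$ infinitely often, whereas $m\ge1/2$. $\square$

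## 3 Proof Evaluation

Table 1 compares our proof of Theorem 1 with the published one and with the two shortest alternatives known to us, both of which we regard as folklore. We write $I_\epsilon$ for the denominator in Equation (1).

**Table 1.** Steps required by each proof, besides the appeal to continuity at the origin.

| Proof | Treatment of $I_\epsilon$ | Remaining steps |
|---|---|---|
| Rozza et al. [16] | Uses that its limit is finite and positive, and bounds it by the extrema of $f$ | Form a common denominator, then bound the numerator by the oscillation of $f$ |
| Limit of a quotient | Exchanges limit and integral to get $I_\epsilon\to Vf(\mathbf{0})$ | Check that division preserves uniform convergence |
| Mean value theorem | Writes $I_\epsilon=Vf(\epsilon\mathbf{t}_\epsilon)$, using connectedness and continuity on the whole ball | Take the uniform limit of $f(\epsilon\mathbf{z})/f(\epsilon\mathbf{t}_\epsilon)$ |
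| Section 2.1 | It cancels | Integrate (2) in each variable |

The theorem is elementary, so the saving in length over the two folklore arguments is small. The simplification is that the step of analyzing $I_\epsilon$ disappears. No limit is passed under an integral, no extremum or intermediate point is selected, and a single bound gives the support, the convergence, and the rate.

## 4 Conclusions and Future Works

The local uniformity theorem of [16] follows from inequality (2) and the monotonicity of the integral, under the weakest possible regularity assumption. It implies that the base estimator of IDEA is consistent in probability. The almost sure limit at a single center holds when $k_j/\log j\to\infty$, and it can fail under (4) alone.

We have not analyzed the curve-fitting correction that IDEA applies in high dimension. A finite-sample version of (6) would be a natural first step toward doing so.
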